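\documentclass[10pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathbb P}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Kf}{\mathfrak K}
\newcommand{\drm}{\mathrm d}
\newcommand{\Wb}{\overline W}
\newcommand{\eps}{\varepsilon}
\newcommand{\VP}{V^{\rm P}}
\newcommand{\uv}{\underline v}

\title{Incentives, lockdown, and testing:\\ from integrable to locally bounded tax sensitivities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
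In their principal--agent model of a stochastic SIS/SIR epidemic, Hubert, Mastrolia, Possama\"i and Warin showed that every admissible tax is generated by a sensitivity process $Z$, subject only to an integrability condition. We prove that the government needs far fewer taxes than this. We assume smooth data, a strongly concave utility of contacts, and a regularity condition on risk aversion, all of which hold in the numerical specification of those authors. Without testing, the government's value is locally strongly concave in the utility $Y$ promised to the population, and nothing is lost by imposing a pointwise bound $|\sigma SIZ|\le\Kf(Y)$, for some continuous function $\Kf$. Every contract that exceeds this bound incurs a quadratic loss. With or without testing, a constant cap $|Z|\le Z_{\max}$ costs at most $O(Z_{\max}^{-2})$. Finally, in an explicit SIS example with testing, strong concavity fails and no optimal contract exists.
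\end{abstract}

\section{Introduction}

The English Plague Act of 1604 combined two incentives of very different sizes. Confined households were supported by a local rate, while an infected person found abroad could be hanged, see Slack \cite{Slack}. Whether extreme stakes are ever useful is also a basic issue in contract theory. For the control of an epidemic it raises three questions.
\begin{enumerate}[label=$(\arabic*)$,itemsep=0pt]
\item Does a government need taxes that react arbitrarily strongly to the epidemic?
\item How much does it lose if this reaction is capped by a constant?
\item Does a testing policy change the picture?
\end{enumerate}

\textbf{Incentives during an epidemic.} We study these questions in the model of Hubert, Mastrolia, Possama\"i and Warin \cite{HMPW}. A population privately chooses its contact rate, and a government chooses a testing policy and a terminal tax. Extending the method of Sannikov \cite{San} and Cvitani\'c, Possama\"i and Touzi \cite{CPT} to degenerate dynamics, their main result \cite[Theorem 4.7]{HMPW} represents each admissible tax through a process $Z\in\mathbb H^p$. The government then faces a control problem in which $Z$ is unbounded and drives the volatility of the promised utility $Y$. Regularity of its value and existence of an optimal contract are left open \cite[Remark 4.10]{HMPW}. The computations of \cite[Section 3.4]{HMPW} impose $|Z|\le Z_{\max}$. No error estimate is given, and the cap is reached for each value of $Z_{\max}$ reported.

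\medskip
\textbf{On the size of optimal sensitivities.} Kr\v sek and Possama\"i \cite{KP} obtain optimal contracts in a relaxed framework, after imposing moment bounds on the controls. Huang and Touzi \cite{HT} solve the cases of a risk-neutral agent and of exponential utilities. In the former they prove that the principal's value is concave in the promised utility. Bovo, De Angelis and Villeneuve \cite{BDV} obtain Sobolev regularity in a model with limited liability. Closest to our purpose, Qian and Qiao \cite{QQ} prove $W^{2,1}_{\infty,\rm loc}$ regularity, and a uniform bound on the optimal effort in regularised problems. Their output is a drifted Brownian motion with a concave liquidation value, and their bound rests on joint concavity of the value function. That structure is not available for an epidemic, whose dynamics are non-linear and have fewer noises than states.

\medskip
\textbf{Our approach and technical results.} We work under Assumption \ref{ass}, which requires no convexity or monotonicity in the epidemic variables, and no smallness of any parameter. Without testing, Theorem \ref{thm:main} answers the first question: the class $\mathbb H^p$ may be replaced, at no loss, by a pointwise bound depending only on $Y$. Theorem \ref{thm:cap} answers the second in the full model, with a loss of order at most $Z_{\max}^{-2}$. Proposition \ref{prop:ex} shows that testing can destroy both strong concavity and attainment. To our knowledge these results are new.

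The difficulty is that effort is bounded. A very large sensitivity over a very short time is then an almost free lottery on $Y$. This makes the value concave, as in \cite{HT}, but one must still exclude a vanishing second derivative. We do so by a two-point maximum principle for the marginal cost of promised utility. It rests on a dichotomy: either the optimal controls at the two points are close, or one of them cancels the volatility of that marginal cost.

Several tools are borrowed. Doubling variables against a curved modulus follows Ishii and Lions \cite{IL}, and its use for strong concavity is in the spirit of Andrews and Clutterbuck \cite{AC}. Bounding second derivatives by semiconvexity and the Bellman equation is Krylov's technique \cite[Chapter 4]{Kry}. Minimising the cost of a given effort goes back to Grossman and Hart \cite{GH}, and the Taylor bounds \eqref{eq:taylor} are those of Bach \cite{Bach}.

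\medskip
{\small\textbf{Notations.} We write $z_+:=\max(z,0)$, and $[z]_K$ for the projection of $z$ on $[-K,K]$. Filtrations satisfy the usual conditions, stopping times take values in $[0,T]$, and $\E_\tau:=\E[\,\cdot\,|\Fc_\tau]$. The space $\mathbb H^p$ consists of the predictable $\zeta$ with $\E[(\int_0^T\zeta_t^2\drm t)^{p/2}]<\infty$. Constants $C$ may change from line to line.}

\section{Pandemic model and main results}

\subsection{The controlled epidemic}

Fix $T,\sigma,\beta^{\max}>0$, rates $\lambda,\mu,\nu,\gamma,\rho\ge0$, and $x_0=(s_0,i_0)\in(0,\infty)^2$. The contact rate $\beta$ takes values in $B:=[0,\beta^{\max}]$ and the testing policy $\alpha$ in $A:=[\eps,1]$, where $\eps\in(0,1]$. The model without testing is the case $A=\{1\}$. The proportions $X=(S,I)$ of susceptible and infected individuals satisfy $X_0=x_0$ and
\begin{equation}\label{eq:X}
\drm X_t=\Big(F(X_t)-\frac{\beta_t\sqrt{\alpha_t}}{\sigma}e(X_t)\Big)\drm t+\alpha_te(X_t)\drm\Wb_t,
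\end{equation}
where $\Wb$ is a scalar Brownian motion and
\[
F(s,i):=\begin{pmatrix}\lambda-\mu s+\nu i\\-(\mu+\nu+\gamma+\rho)i\end{pmatrix},\qquad
e(s,i):=\sigma si\begin{pmatrix}1\\-1\end{pmatrix}.
\]
Fix $N>s_0+i_0+\lambda T$. As long as $X\in(0,N)^2$, we have $\drm(S+I)\le\lambda\drm t$, and $\log S$, $\log I$ dominate It\^o processes with bounded coefficients. Hence $X$ never leaves $(0,N)^2$. Doob's inequality then gives, uniformly in the controls,
\begin{equation}\label{eq:tail}
\P\Big[\min_{t\le T}S_tI_t\le z\Big]\le Cz^3,\quad z>0.
\end{equation}

\subsection{The Stackelberg game}

Facing a tax $\chi$, the population maximises $\E[\int_0^Tu(t,\beta_t,I_t)\drm t+U(-\chi)]$, where $U$ is an increasing bijection of $\R$. The government must leave it at least the utility $\uv$, and maximises $\E[\chi-\int_0^Tf(t,\alpha_t,X_t)\drm t]$. Here $f(t,a,s,i):=c(i)+k(t,a,s,i)$ collects health and testing costs. We denote the government's value by $\VP(\uv)$, and the inverse of $U$ by $g$. The following is in force throughout.

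\begin{assumption}\label{ass}
$(i)$ For $(t,a,b,s,i)$ in a neighbourhood of $[0,T]\times A\times B\times[0,N]^2$, the function $f$ is $C^2$, the function $u$ is $C^3$, and $\partial_{bb}u<0$.

$(ii)$ The function $g$ is $C^4$, with bounded derivatives of orders one to four. Moreover $g''>0$, and $|g'''|\le\Lambda g''$ for some $\Lambda>0$.
\end{assumption}

The specification of \cite[Section 2.2.3]{HMPW} satisfies this for all admissible parameter values. Its costs are smooth and its effort cost is quadratic. For its utility $U(x)=(1-\mathrm e^{-\theta_{\rm p}x})/\theta_{\rm p}+\phi_{\rm p}x$ one has $0<g'<1/\phi_{\rm p}$ and $g''=\theta_{\rm p}(g')^2(1-\phi_{\rm p}g')$, which gives $(ii)$.

\medskip
Let $b^\star(t,i,a,\zeta)$ be the maximiser over $B$ of $u(t,b,i)-b\zeta/(\sigma\sqrt a)$. It is Lipschitz in $(t,i,\zeta)$. Write $\zeta:=\sigma\alpha SIZ$. Theorem 4.7 and Lemma 4.9 of \cite{HMPW} state that the government may restrict itself to the taxes $\chi=-g(Y_T)$, where
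\begin{equation}\label{eq:Y}
Y_t=\uv-\int_0^tu(r,\beta_r,I_r)\drm r+\int_0^t\zeta_r\drm\Wb_r,\qquad \beta_t=b^\star(t,I_t,\alpha_t,\zeta_t),
\end{equation}
that this $\beta$ is the population's unique best response, and that $\VP(\uv)$ is the supremum of
\[
J(\alpha,\zeta):=\E\Big[-g(Y_T)-\int_0^Tf(t,\alpha_t,X_t)\drm t\Big].
\]

We call \emph{policy} any predictable pair $(\alpha,\zeta)$, on any filtered space carrying $\Wb$, with $\alpha$ valued in $A$ and $\zeta\in\mathbb H^p$ for some $p>1$. Every control admissible in \cite{HMPW} is a policy. A policy is \emph{observable} if its filtration is generated by $W:=\Wb-\int_0^\cdot\beta_t/(\sigma\sqrt{\alpha_t})\drm t$. Equivalently, one chooses $(\alpha,\zeta)$ on the Wiener space of $W$, solves $\drm X=F(X)\drm t+\alpha e(X)\drm W$, and applies Girsanov's theorem. That equation has a unique strong solution, and $\alpha$, then $W$, can be read off the path of $X$. Observable policies are therefore admissible in \cite{HMPW}, and use no randomisation. Our upper bounds hold for all policies, and our lower bounds are achieved by observable ones.

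\subsection{Main results}

\begin{theorem}[Lockdown without testing]\label{thm:main}
Let Assumption \ref{ass} hold and let $A=\{1\}$. There are continuous functions $\delta,\Kf:\R\to(0,\infty)$ with the following properties.
\begin{enumerate}[label=$(\roman*)$,itemsep=0pt]
\item The function $\VP$ is $C^{1,1}$, and $\delta\le-(\VP)''\le C$ almost everywhere.
\item For every $\uv\in\R$ and every policy,
\[
J(1,\zeta)\le\VP(\uv)-\E\Big[\int_0^T\delta(Y_t)\big(|\zeta_t|-\Kf(Y_t)\big)_+^2\drm t\Big].
\]
\item For every $\uv\in\R$, $\VP(\uv)$ is the supremum of $J$ over the observable policies such that
\begin{equation}\label{eq:bound}
|\sigma S_tI_tZ_t|\le\Kf(Y_t),\quad\drm t\otimes\drm\P\text{--a.e.}
\end{equation}
\end{enumerate}
In particular, any optimal policy satisfies \eqref{eq:bound}.
\end{theorem}

\begin{theorem}[Constant caps, with or without testing]\label{thm:cap}
Let Assumption \ref{ass} hold. There is a constant $C$ such that, for all $\uv\in\R$ and $Z_{\max}>0$, some observable policy with $|Z|\le Z_{\max}$ satisfies
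\[
J(\alpha,\zeta)\ge\VP(\uv)-CZ_{\max}^{-2}.
\]
\end{theorem}

\section{An explicit example with testing}

Before the proofs, we show that Theorem \ref{thm:main}$(i)$ does not extend to the model with testing. The same example shows that the existence question of \cite[Remark 4.10]{HMPW} has a negative answer in general. Non-attainment also appears in \cite[Example 3.3]{HT}, where it comes from a non-concave utility. Here it comes from a testing policy that would have to switch infinitely fast.

\begin{proposition}\label{prop:ex}
Consider the {\rm SIS} model with $\lambda=\mu=\gamma=\rho=0$, $s_0+i_0=1$ and $\eps<1$. Let $g$ satisfy Assumption \ref{ass}$(ii)$ and let $v_0\in\R$. There are $u$, $c$, $k$ satisfying Assumption \ref{ass}$(i)$ for which $\VP$ differs from an affine function by $O(|\uv-v_0|^5)$, and no policy is optimal when $\uv=v_0$.
\end{proposition}

\begin{proof}
Here $S=1-I$. Fix $\overline\beta\in(0,\beta^{\max}]$, and let $h(t):=h_0(\mathrm e^{\overline\beta(T-t)}-1)$ with $0<h(0)<4\overline\beta$. Set
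\[
P(t,i):=h(t)i(1-i),\quad b^\circ:=\overline\beta-\sqrt aP,\quad H_a:=-\overline\beta\sqrt aP+\tfrac12aP^2,\quad \overline H:=\tfrac12(H_\eps+H_1).
\]
The function $d:=(H_\eps-H_1)/2$ satisfies $P/C\le d\le CP$ for $i\in[0,1]$. With $y^\star:=v_0+h(0)i_0$, choose
\[
u:=-\tfrac12(b-\overline\beta)^2-(\nu h-h')i-\overline H,\qquad c:=0,\qquad k:=g'(y^\star)(H_a-\overline H)+(a-\eps)(1-a).
\]
We have $u(t,\overline\beta,0)=0$, and $u$ is non-increasing in $i\in[0,1]$ because $|\partial_i\overline H|\le\overline\beta h\le-h'$. The modelling conventions of \cite{HMPW} are thus respected.

For any policy, $\Xi_t:=Y_t+h(t)I_t-y^\star$ satisfies $\Xi_0=\uv-v_0$, $\Xi_T=Y_T-y^\star$, and
\[
\drm\Xi_t=\big(\tfrac12(\beta_t-b^\circ)^2-(H_{\alpha_t}-\overline H)\big)\drm t+(\zeta_t-\sigma\alpha_tP)\drm\Wb_t.
\]
Let $G(z):=g(y^\star+z)-g(y^\star)-g'(y^\star)z$, so that $0<G(z)\le Cz^2$ for $z\ne0$. Then
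\begin{equation}\label{eq:exJ}
J=-g(y^\star)-g'(y^\star)(\uv-v_0)-\E\Big[G(\Xi_T)+\int_0^T\Big(\tfrac12g'(y^\star)(\beta_t-b^\circ)^2+(\alpha_t-\eps)(1-\alpha_t)\Big)\drm t\Big].
\end{equation}

Take $\zeta=\sigma\alpha P$, so that $\beta=b^\circ$. On each step of a grid of mesh $T/n$, use $\alpha=\eps$ if $\Xi>0$ at the start of the step, and $\alpha=1$ otherwise. This policy is observable, and $\Xi$ has derivative $-d$ in the first case and $d$ in the second. Hence
\[
|\Xi_T|\le\Big(|\Xi_0|-\int_0^Td(t,I_t)\drm t\Big)_++C/n.
\]
Since $\int_0^Td\,\drm t\ge\min_tS_tI_t/C$, \eqref{eq:tail} bounds the expectation in \eqref{eq:exJ} by $C|\Xi_0|^5+C/n^2$. That expectation is non-negative for every policy, so the first claim follows, and $\VP(v_0)=-g(y^\star)$.

Suppose a policy is optimal for $\uv=v_0$. By \eqref{eq:exJ}, $\Xi_T=0$, $\alpha\in\{\eps,1\}$ and $\beta=b^\circ$. As $b^\circ$ is interior to $B$ for $t<T$, the first-order condition gives $\zeta=\sigma\alpha P$. Thus $\Xi$ is absolutely continuous, with $|\Xi'|=d>0$ almost everywhere. For each $n$, Girsanov's theorem provides an equivalent measure $\P^n$ under which $I$ has drift $-nI(1-I)-\nu I$. Consequently
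\[
|\Xi_t|\le C\,\E^{\P^n}_t\Big[\int_t^TI_r(1-I_r)\drm r\Big]\le C/n.
\]
So $\Xi$ vanishes identically, which contradicts $|\Xi'|>0$.
\end{proof}

\section{Incentive policies with bounded sensitivity}

\subsection{The extended model}

Choose a smooth periodic function $\varpi$, equal to the identity on $[0,N]$, whose range is so close to $[0,N]$ that Assumption \ref{ass}$(i)$ holds there. We replace $(s,i)$ by $(\varpi(s),\varpi(i))$ in $F$, $e$, $u$ and $f$. Trajectories starting from $x_0$ are unchanged, and policies now make sense from any $(t,x,y)\in[0,T]\times\R^3$. Let $v(t,x,y)$ be the supremum of their payoffs.

Fix $u_0>0$ with $\partial_{bb}u\le-u_0$, and let $K_0:=\max(1,\sigma\sup|\partial_bu|)$. By concavity, $b=b^\star(t,i,a,\zeta)$ if and only if
\begin{equation}\label{eq:kkt}
\zeta=\sigma\sqrt a\,\partial_bu(t,b,i)+\vartheta,\quad\text{with}\quad
\begin{cases}\vartheta\ge0&\text{if }b=0,\\ \vartheta=0&\text{if }0<b<\beta^{\max},\\ \vartheta\le0&\text{if }b=\beta^{\max}.\end{cases}
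\end{equation}
The values of $\zeta$ inducing a given $b$ form a closed interval. Moreover, $\zeta$ and $[\zeta]_K$ induce the same $b$ whenever $K\ge K_0$.

We shall also use two elementary bounds on the conditional payoff after a stopping time $\tau$. The first is Jensen's inequality, and both use that $g$ is Lipschitz:
\begin{equation}\label{eq:crude}
\E_\tau\Big[-g(Y_T)-\int_\tau^Tf\drm t\Big]\quad
\begin{cases}\le-g(Y_\tau)+C&\text{for every policy},\\ \ge-g(Y_\tau)-C&\text{if }|\zeta|\le K_0\text{ after }\tau.\end{cases}
\end{equation}

\subsection{The cheapest way to induce a given contact rate}

\begin{lemma}\label{lem:bmo}
There is a constant $C_0$ with the following property. For every starting point and every policy $(\alpha,\zeta)$, there is a policy $(\alpha,\zeta')$ on the same filtered space, with the same $(\beta,X)$, such that $J(\alpha,\zeta')\ge J(\alpha,\zeta)$ and
\begin{equation}\label{eq:bmo}
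\E_\tau\Big[\int_\tau^T|\zeta'_t|^2\drm t\Big]\le C_0,\quad\text{for every stopping time }\tau.
\end{equation}
\end{lemma}

\begin{proof}
Freeze $(\alpha,\beta,X)$, and let $\mathcal Z$ be the set of processes in $\mathbb H^2$ inducing $\beta$. It is closed and convex, and contains $[\zeta]_{K_0}$. For $n\ge1$ put $g_n(y):=g(y)+y^2/n$. The functional $\E[g_n(Y_T)]$ is convex, continuous and coercive on $\mathcal Z$, so it has a minimiser $\zeta^n$. Let $Y^n$ be the associated promised utility.

Since $|g_n'''|\le\Lambda g_n''$, the ratio $g_n''(y+z)/g_n''(y)$ lies between $\mathrm e^{-\Lambda|z|}$ and $\mathrm e^{\Lambda|z|}$. Integrating twice gives
\begin{equation}\label{eq:taylor}
\Lambda|z|-1\le\Lambda^2\,\frac{g_n(y+z)-g_n(y)-g_n'(y)z}{g_n''(y)}\le\mathrm e^{\Lambda|z|}-1.
\end{equation}
Given $\tau$, let $\widetilde Y$ be obtained by switching from $\zeta^n$ to $[\zeta]_{K_0}$ at time $\tau$. The switch can be made on any event of $\Fc_\tau$ without leaving $\mathcal Z$. Hence $\E_\tau[g_n(Y^n_T)]\le\E_\tau[g_n(\widetilde Y_T)]$. We also have $\E_\tau[Y_T^n]=\E_\tau[\widetilde Y_T]$, because the drifts agree. Apply \eqref{eq:taylor} at $y=Y^n_\tau$. The affine terms and the factor $g_n''(Y^n_\tau)$ cancel, which leaves
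\[
\Lambda\,\E_\tau\big[|Y_T^n-Y^n_\tau|\big]\le\E_\tau\big[\mathrm e^{\Lambda|\widetilde Y_T-Y^n_\tau|}\big]\le2\exp\big(\Lambda T\sup|u|+\tfrac12\Lambda^2K_0^2T\big).
\]
Therefore $\E_\tau[|\int_\tau^T\zeta^n\drm\Wb|]\le C$, uniformly in $n$ and $\tau$. For continuous martingales the $\mathrm{BMO}_1$ and $\mathrm{BMO}_2$ norms are equivalent, with universal constants \cite[Corollary 2.1]{Kaz}. So all the $\zeta^n$ satisfy \eqref{eq:bmo} with the same $C_0$.

Condition \eqref{eq:bmo} defines a bounded, closed, convex subset of $\mathbb H^2$. A subsequence of $(\zeta^n)$ thus converges weakly to some $\zeta'\in\mathcal Z$ satisfying it. By weak lower semicontinuity and the minimality of $\zeta^n$, the process $\zeta'$ minimises $\E[g(Y_T)]$ over $\mathcal Z$. In particular $J(\alpha,\zeta')\ge J(\alpha,[\zeta]_K)$ for $K\ge K_0$. The right-hand side tends to $J(\alpha,\zeta)$ as $K\to\infty$, since $g$ is Lipschitz and $\zeta\in\mathbb H^p$.
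\end{proof}

\subsection{Tax and test policies under a constant cap}

\subsubsection{A regularised problem}

Let $K\ge K_0$ and $\eta:=K^{-2}$. We take as controls the triples $\upsilon=(a,b,\vartheta)$ with $a\in A$, $b\in B$ and $|\vartheta|\le K+K_0$, where $\vartheta$ obeys the sign conditions in \eqref{eq:kkt}. They form a compact set $\mathcal U_K$ that does not depend on the state. We define $\zeta$ by \eqref{eq:kkt}. Every $\zeta\in[-K,K]$ is obtained in this way, and always $|\zeta|\le K+2K_0$.

Add to $(X,Y)$ an independent three-dimensional Brownian motion multiplied by $\eta$, and let $w=w^K$ be the value of the resulting problem. Its generator is
\[
\Gc^\upsilon:=\partial_t+\Big(F-\frac{b\sqrt a}{\sigma}e\Big)\cdot\nabla_x-u\,\partial_y+\frac{a^2}2e^\top D^2_xe+a\zeta\,e\cdot\nabla_x\partial_y+\frac{\zeta^2}2\partial_{yy}+\frac{\eta^2}2\Delta_{x,y}.
\]
Its coefficients do not depend on $y$.

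We use the following classical result \cite[Theorem IV.4.2 and Section IV.7]{FS}. Consider a uniformly parabolic control problem with a compact control set and zero terminal payoff. Suppose that its coefficients and running reward are bounded and continuous, together with their first time derivative and first two space derivatives. Then its value over controls adapted to the driving Brownian motion is a $C_b^{1,2}$ solution of the Bellman equation. By It\^o's formula and Assumption \ref{ass}, $w+g$ is the value of such a problem. Hence $w\in C^{1,2}([0,T]\times\R^3)$ is periodic in $x$, and
\begin{equation}\label{eq:hjb}
\max_{\upsilon\in\mathcal U_K}\{\Gc^\upsilon w-f\}=0,\qquad w(T,x,y)=-g(y).
\end{equation}
We introduce the marginal cost of promised utility and two of its derivatives,
\[
m:=-\partial_yw,\qquad p:=\partial_ym,\qquad q:=e\cdot\nabla_xm.
\]
For fixed $(a,b)$, the quantity $\Gc^\upsilon w$ depends on $\zeta$ only through $-a\zeta q-\zeta^2p/2$.

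\begin{lemma}\label{lem:reg}
There are constants $C$ and $C_1>0$, independent of $K$, such that
\begin{enumerate}[label=$(\roman*)$,itemsep=0pt]
\item $|w+g|+|\partial_tw|+|\nabla_{x,y}w|\le C$, $D^2_{x,y}w\ge-C\,\mathrm{Id}$, and $\eta^2\Delta_{x,y}w\le C$;
\item for all $z\in[0,K]$,
\begin{equation}\label{eq:star}
z|q|\le C_1+\tfrac12z^2p,\qquad\text{and in particular}\quad p\ge-2C_1K^{-2};
\end{equation}
\item from every $(t,x,y)$, some observable policy with $|\zeta|\le K+2K_0$ has payoff at least $w(t,x,y)-CK^{-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The bound on $w+g$ is obtained as in \eqref{eq:crude}. Fix a control process. The constant $K$ enters only through $\eta\le1$ and the additive term $\int\vartheta\drm\Wb$ in $Y$, which does not depend on the starting point. All other coefficients have bounded first and second derivatives. By the Burkholder--Davis--Gundy and Gronwall inequalities, increments $\pm h$ of $(x,y)$ give first differences of $(X,Y)$ bounded by $C|h|$ in $L^4$, and a second difference bounded by $C|h|^2$ in $L^2$. As $f$ and $g$ have bounded first and second derivatives, the payoff is uniformly Lipschitz and semiconvex in $(x,y)$. Both properties pass to the supremum $w$.

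Next take a control on $[t-h,T]$, and use its first $T-t$ units of time from the date $t$, with the same $(x,y)$. Since $u$, $\partial_bu$ and $f$ are Lipschitz in time, the states and the running cost change by at most $Ch$ in $L^2$. On the discarded interval, Jensen's inequality gives $\E[g(Y_T)]\ge\E[g(Y_{T-h})]-Ch$. Hence $w(t-h,\cdot)\le w(t,\cdot)+Ch$, that is, $\partial_tw\ge-C$.

Every term of $\Gc^\upsilon w$ other than $-a\zeta q-\zeta^2p/2$ is now bounded below, while $\Gc^\upsilon w\le f$. Taking $\zeta=0$ bounds $\partial_tw$ and $\eta^2\Delta_{x,y} w$ from above. Taking $a=1$ and $\zeta=\pm z$ gives \eqref{eq:star}.

For $(iii)$, start from a $K^{-2}$-optimal control. Removing the added noise from the dynamics changes its payoff by at most $C\eta$. Conditioning on that noise yields a control that is adapted to $\Wb$ alone and is no worse. With an arbitrarily small loss we may take it constant on the steps of a deterministic grid, such controls being dense for convergence in measure \cite[Section 3.2]{Kry}. Induction on the steps then shows that $W$ and $\Wb$ generate the same filtration.
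\end{proof}

\subsubsection{The cost of the cap}

\begin{lemma}\label{lem:conv}
We have $|v-w^K|\le CK^{-2}$ on $[0,T]\times\R^3$, and $\VP(\uv)=v(0,x_0,\uv)$. The function $v$ is Lipschitz. In the variable $y$ it is concave and $C^{1,1}$, with $-\partial_{yy}v\le C$.
\end{lemma}

\begin{proof}
Let $|\zeta|>K$. Replacing $[\zeta]_K$ by $\zeta$ does not change $b$. By \eqref{eq:star} with $z=K$, it increases $-a\zeta q-\zeta^2p/2$ by at most
\begin{equation}\label{eq:incr}
(|\zeta|-K)\Big(|q|-\frac{|\zeta|+K}2p\Big)\le(|\zeta|-K)\Big(\frac{C_1}K-\frac{|\zeta|p}2\Big)\le C_1\frac{\zeta^2-K^2}{K^2}.
\end{equation}
Dropping the Laplacian from $\Gc^\upsilon w$ increases it by at most $C\eta^2$. Along any policy, the drift of $w(t,X_t,Y_t)$ is therefore at most $f+C\eta^2+C_1K^{-2}\zeta_t^2$. As $\nabla_{x,y} w$ is bounded, It\^o's formula gives, for $\zeta\in\mathbb H^2$,
\begin{equation}\label{eq:verif}
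\E_\tau\Big[-g(Y_T)-\int_\tau^Tf\drm t\Big]\le w^K(\tau,X_\tau,Y_\tau)+C\eta^2+C_1K^{-2}\,\E_\tau\Big[\int_\tau^T\zeta_t^2\drm t\Big].
\end{equation}
By Lemma \ref{lem:bmo}, $v\le w^K+CK^{-2}$. Lemma \ref{lem:reg}$(iii)$ gives the reverse estimate. It also shows that $v$ is approached by observable policies, whence $\VP(\uv)=v(0,x_0,\uv)$. The remaining claims follow by letting $K\to\infty$ in Lemma \ref{lem:reg}$(i)$--$(ii)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cap}]
For every $L>0$ and every starting point, some observable policy with $|\zeta|\le L$ has payoff at least $v-CL^{-2}$. For $L\ge3K_0$ this follows from Lemmas \ref{lem:reg}$(iii)$ and \ref{lem:conv}. For $L<3K_0$ we take $(\alpha,\zeta)=(1,0)$ and use \eqref{eq:crude}.

Regard each such policy as a functional of the increments of $W$ after the starting time. Its payoff is continuous in $(t,x,y)$, and so is $v$. After doubling $C$, countably many of these policies therefore serve all starting points, and they can be selected measurably.

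It remains to convert a bound on $\zeta$ into a bound on $Z$. For $j\ge0$ let
\[
\tau_j:=\inf\{t:S_tI_t\le2^{-j}s_0i_0\}\wedge T,\qquad L_j:=2^{-j-1}\sigma\eps s_0i_0Z_{\max}.
\]
Start with the policy selected for $L_0$. Successively for $j=1,2,\dots$, replace the continuation after $\tau_j$ by the policy selected for $L_j$. Stop after the first index $j\ge0$ with $L_j<3K_0$, since from then on $\zeta=0$. The result is observable. It satisfies $|\zeta|\le L_j$ between $\tau_j$ and $\tau_{j+1}$, hence $|Z|\le Z_{\max}$.

Letting $K\to\infty$ in \eqref{eq:verif} shows that each discarded continuation was worth at most $v(\tau_j,X_{\tau_j},Y_{\tau_j})$. By \eqref{eq:tail}, the $j$th step thus costs at most $C8^{-j}L_j^{-2}\le C2^{-j}Z_{\max}^{-2}$. Summing over $j$ proves the theorem.
\end{proof}

\subsection{Tax policies without testing}

From now on $A=\{1\}$.

\subsubsection{Strong concavity in the promised utility}

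\begin{proposition}\label{prop:conc}
For every compact set $\mathcal Y\subset\R$ there is $c_{\mathcal Y}>0$ such that, for all $(t,x)$, we have $-\partial_{yy}v(t,x,\cdot)\ge c_{\mathcal Y}$ almost everywhere on $\mathcal Y$.
\end{proposition}

\begin{proof}
\emph{Step 1: the barrier.} Fix $m_-<m_+$ in $(\inf g',\sup g')$, and note that $m_->0$. Let
\[
\omega(z):=\big((z-m_-)(m_+-z)\big)_+^3.
\]
This function is $C^2$ and convex near $m_\pm$, so $\omega''\ge-C\omega$. Averaging $m$ over intervals of length $L$, and using $|w+g|\le C$ and $p\ge-2C_1K^{-2}$, we get
\[
g'(y-L)-\frac{2C}L-\frac{2C_1L}{K^2}\le m(t,x,y)\le g'(y+L)+\frac{2C}L+\frac{2C_1L}{K^2}.
\]
Choosing $L$ large, we find $\overline y\ge1$ and $c_0>0$ such that, for all large $K$,
\begin{equation}\label{eq:far}
m<m_-\ \text{ if }y\le-\overline y,\qquad m\ge m_++c_0\ \text{ if }y\ge\overline y.
\end{equation}
Set
\[
D_0:=2\overline y,\qquad\kappa:=2+\frac4{\sigma^2u_0},\qquad\varphi(D):=\mathrm e^{\kappa D}-1,\qquad\ell(t):=\ell_0\mathrm e^{-M(T-t)}.
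\]
On $[0,D_0]$ we have $\varphi\le D\varphi'\le(1+\kappa D_0)\varphi$. We choose $\theta>0$, and then $\ell_0>0$, so that
\begin{equation}\label{eq:small}
\theta D_0\le\min(\tfrac12,c_0),\qquad\theta\le\min_{|y|\le3\overline y}g''(y),\qquad\ell_0\varphi'(D_0)\big(\sup\omega+\sup|\omega'|\big)\le\theta.
\end{equation}
One further smallness condition on $\theta$, and then the value of $M>0$, are fixed in Step 4. All these choices are independent of $K$. Constants $C$ below do not depend on $K$, $\theta$, $M$, or on the number $\varsigma$ introduced next.

For $D:=y_1-y_2\in[0,D_0]$, an index $j\in\{1,2\}$ denotes evaluation at $(t,x,y_j)$. Define
\[
\Phi(t,x,y_1,y_2):=m_1-m_2-\ell(t)\varphi(D)\omega(m_2).
\]
We claim that for every $\varsigma>0$, we have $\Phi>-\varsigma$ once $K$ is large enough.

Suppose that this fails for some large $K$, with $2C_1D_0K^{-2}\le\varsigma/2$. By \eqref{eq:star}, $m_1-m_2\ge-\varsigma/2$ everywhere. At any point where $\Phi\le-\varsigma$, we therefore have
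\begin{equation}\label{eq:lower}
\ell\varphi\omega\ge\varsigma/2.
\end{equation}
At such a point $D>0$ and $m_2\in(m_-,m_+)$, so $|y_2|<\overline y$ by \eqref{eq:far}. Moreover $m_1-m_2<\ell\varphi\omega\le\theta D$. By \eqref{eq:far} and \eqref{eq:small}, this excludes both $D=D_0$ and $t=T$. By periodicity in $x$, $\Phi$ attains its minimum, and every minimum point satisfies $t<T$, $|y_2|<\overline y$ and $0<D<D_0$.

\medskip
\emph{Step 2: the maximum principle.} We show that at some minimum point there are maximisers $\upsilon_j=(1,b_j,\vartheta_j)$ in \eqref{eq:hjb} at $(t,x,y_j)$ for which \eqref{eq:first} and \eqref{eq:second} below hold. Write $\zeta_j$ for the associated sensitivities, and
\[
\widehat b:=b_1-b_2,\qquad\widehat\zeta:=\zeta_1-\zeta_2,\qquad\Gamma_j:=q_j+\zeta_jp_j,\qquad\varrho:=1+\ell\varphi\omega'.
\]
By \eqref{eq:small}, $|\varrho-1|\le\theta D\le1/2$. The relations are
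\begin{gather}
p_1=\varrho p_2=\ell\varphi'\omega,\qquad q_1=\varrho q_2,\label{eq:first}\\
M\ell\varphi\omega+\frac\kappa2p_1\widehat\zeta^2\le\frac{|\widehat b||\Gamma_1|}\sigma+\frac{p_1|\widehat b||\widehat\zeta|}\sigma+\theta|\widehat\zeta||\Gamma_2|+C\ell\varphi\omega\big(\Gamma_2^2+\eta^2|\nabla_{x,y}m_2|^2\big).\label{eq:second}
\end{gather}

Since $m$ need not be $C^{1,2}$, we first replace it by $m^h(t,x,y):=(w(t,x,y)-w(t,x,y+h))/h$, with $h>0$, in $\Phi$ and in the notation above. For small $h$, the minimum of the resulting function $\Phi^h$ over $\{|y_2|\le\overline y,\ 0\le D\le D_0\}$ is attained with $t<T$, $|y_2|<\overline y$ and $0<D<D_0$. The space gradient of $\Phi^h$ vanishes there, which gives \eqref{eq:first}.

Let $\upsilon_1$ be a maximiser in \eqref{eq:hjb} at $(t,x,y_1+h)$, and $\upsilon_2$ one at $(t,x,y_2)$. As the coefficients and $f$ do not depend on $y$,
\[
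\Gc^{\upsilon_1}m^h(t,x,y_1)\le0\le\Gc^{\upsilon_2}m^h(t,x,y_2).
\]
Put $u_j:=u(t,b_j,i)$. Let $\mathcal A$ be the space--time generator, with coefficients frozen at the minimum point, of
\begin{align*}
\drm X&=(F-b_2e/\sigma)\drm t+e\,\drm\Wb+\eta\,\drm W',\\
\drm Y^1&=(-u_1+\zeta_1\widehat b/\sigma)\drm t+\zeta_1\drm\Wb+\eta\,\drm W'',\\
\drm Y^2&=-u_2\drm t+\zeta_2\drm\Wb+\eta\,\drm W'',
\end{align*}
where $(\Wb,W',W'')$ is a four-dimensional Brownian motion. On functions of $(t,x,y_2)$ it acts as $\Gc^{\upsilon_2}$. On functions of $(t,x,y_1)$ it acts as $\Gc^{\upsilon_1}+(\widehat b/\sigma)(e\cdot\nabla_x+\zeta_1\partial_y)$. Hence
\[
\mathcal Am^h_1\le\widehat b\,\Gamma_1/\sigma,\qquad\mathcal Am_2^h\ge0.
\]
Furthermore $\mathcal AD=u_2-u_1+\zeta_1\widehat b/\sigma$ lies between $\widehat\zeta\,\widehat b/\sigma$ and $0$, because $b_j$ maximises $u-\zeta_jb/\sigma$. At the minimum point,
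\begin{align*}
0\le\mathcal A\Phi^h={}&\mathcal Am_1^h-\varrho\,\mathcal Am_2^h-M\ell\varphi\omega-\ell\omega\big(\varphi'\mathcal AD+\tfrac12\varphi''\widehat\zeta^2\big)\\
&-\ell\varphi'\omega'\widehat\zeta\,\Gamma_2-\tfrac12\ell\varphi\omega''\big(\Gamma_2^2+\eta^2|\nabla_{x,y}m^h_2|^2\big).
\end{align*}
Using $\varphi''=\kappa\varphi'$, $\omega''\ge-C\omega$ and \eqref{eq:small}, we obtain \eqref{eq:second}.

Relations \eqref{eq:first} and \eqref{eq:second} involve only $m^h$ and its first space derivatives, which converge locally uniformly to those of $m$. Let $h\to0$ with $K$ fixed. Along a subsequence, the points converge to a minimum point of $\Phi$, and the controls converge to maximisers in \eqref{eq:hjb}. This completes the step.

\medskip
\emph{Step 3: bounds at the minimum point.} By \eqref{eq:small}, \eqref{eq:lower} and \eqref{eq:first},
\[
\frac\varsigma{2D_0}\le p_1\le\theta,\qquad\tfrac12p_1\le p_2\le2p_1.
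\]
For $K$ large in terms of $\varsigma$, the numbers $p_1^{-1/2}$ and $\sqrt{2C_1/p_j}$ are thus smaller than $K$. Taking $z=\sqrt{2C_1/p_j}$ in \eqref{eq:star} gives
\[
|q_j|\le\sqrt{2C_1p_j},\qquad|q_j|/p_j<K.
\]
Suppose that $\vartheta_j>0$. Then $b_j=0$, and $\zeta_j$ maximises the concave parabola $-\zeta q_j-\zeta^2p_j/2$ over an interval whose right endpoint is at least $K$. It is not the left endpoint, and the vertex $-q_j/p_j$ is smaller than $K$. So $\zeta_j$ is the vertex. The case $\vartheta_j<0$ is symmetric, and therefore
\begin{equation}\label{eq:dich}
\vartheta_j\ne0\quad\Longrightarrow\quad\Gamma_j=0.
\end{equation}
If instead $\vartheta_j=0$, then $|\zeta_j|\le K_0$. In all cases $|\Gamma_j|\le C\sqrt{p_1}$.

The matrix $D^2_{x,y}w+C\,\mathrm{Id}$ is positive semidefinite. At $(t,x,y_2)$, for each coordinate $x_l$, Lemma \ref{lem:reg}$(i)$ and $p_2>0$ thus give
\[
|\partial_{x_l}m|^2\le(\partial_{x_lx_l}w+C)(C-p_2)\le C\eta^{-2}.
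\]
Hence the last term in \eqref{eq:second} is at most $C\ell\varphi\omega$.

\medskip
\emph{Step 4: the dichotomy.} Let $\Sigma$ be the sum of the first three terms on the right-hand side of \eqref{eq:second}.

Suppose first that $\vartheta_1\ne0$ or $\vartheta_2\ne0$. By \eqref{eq:first}, $\Gamma_1=\varrho\Gamma_2+p_1\widehat\zeta$. One of the $\Gamma_j$ vanishes by \eqref{eq:dich}, so $|\Gamma_1|\le p_1|\widehat\zeta|$ and $|\Gamma_2|\le2p_1|\widehat\zeta|$. Strong concavity of $u$ gives $|\widehat b|\le|\widehat\zeta|/(\sigma u_0)$. Therefore
\[
\Sigma\le\Big(\frac2{\sigma^2u_0}+2\theta\Big)p_1\widehat\zeta^2\le\frac\kappa2p_1\widehat\zeta^2.
\]

Suppose now that $\vartheta_1=\vartheta_2=0$, and let $r:=e\cdot\nabla_xw$. Then $b_j$ maximises over $B$ the function
\[
\mathcal H_j(b):=-\frac{b\,r_j}\sigma+m_ju-\sigma q_j\partial_bu-\frac{\sigma^2}2p_j(\partial_bu)^2.
\]
Since $m_2>m_-$, Step 3 gives $\mathcal H_2''\le-m_-u_0+C\sqrt\theta$. We fix $\theta$ so small that $\mathcal H_2''\le-m_-u_0/2$. The first-order conditions read $\mathcal H_2'(b_2)\widehat b\le0\le\mathcal H_1'(b_1)\widehat b$. They imply
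\[
\tfrac12m_-u_0\widehat b^2\le\big(\mathcal H_2'(b_2)-\mathcal H_2'(b_1)\big)\widehat b\le\big(\mathcal H_1'(b_1)-\mathcal H_2'(b_1)\big)\widehat b.
\]
As $\zeta_j=\sigma\partial_bu(t,b_j,i)$, it follows that
\[
|\widehat b|+|\widehat\zeta|\le C\big(|m_1-m_2|+|r_1-r_2|+|q_1-q_2|+|p_1-p_2|\big).
\]
We bound these differences in turn.
\begin{itemize}[itemsep=0pt]
\item Since $\Phi<0$, we have $m_1-m_2\le\ell\varphi\omega\le p_1D$. Also $m_1-m_2\ge-2C_1K^{-2}D\ge-p_1D$.
\item Since $\partial_yr=-q$, integrating \eqref{eq:star} over $[y_2,y_1]$ with $z=p_1^{-1/2}$ gives
\[
|r_1-r_2|\le\sqrt{p_1}\Big(C_1D+\frac{m_1-m_2}{2p_1}\Big)\le C\sqrt{p_1}D.
\]
\item By \eqref{eq:first}, $|q_1-q_2|+|p_1-p_2|=|\varrho-1|(|q_2|+p_2)\le C\sqrt{p_1}D$.
\end{itemize}
Thus $|\widehat b|+|\widehat\zeta|\le C\sqrt{p_1}D$. Together with $|\Gamma_j|\le C\sqrt{p_1}$ and $p_1D\le1$, this gives
\[
\Sigma\le Cp_1D\le C(1+\kappa D_0)\ell\varphi\omega.
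\]

In both cases \eqref{eq:second} yields $M\ell\varphi\omega\le C\ell\varphi\omega$. Choosing $M>C$ contradicts \eqref{eq:lower}, which proves the claim of Step 1.

\medskip
\emph{Step 5: passage to the limit.} The functions $w^K$ are uniformly semiconvex and converge to $v$, which is differentiable in $y$. Hence $m$ converges pointwise to $\overline m:=-\partial_yv$. Letting $K\to\infty$, and then $\varsigma\to0$, we obtain
\begin{equation}\label{eq:limit}
\overline m(t,x,y+D)-\overline m(t,x,y)\ge\ell(0)\,\kappa D\,\omega\big(\overline m(t,x,y)\big),\quad0\le D\le D_0.
\end{equation}

It remains to locate $\overline m$. By Lemma \ref{lem:bmo} and Chebyshev's inequality, $v(t,x,y)$ is approached by policies with $\P[|Y_T-y|\le C]\ge1/2$. Use the same policies from $y\pm1$. Concavity of $v$ then gives
\begin{align*}
\overline m(t,x,y)&\le v(t,x,y)-v(t,x,y+1)\le\tfrac12\sup g'+\tfrac12g'(y+C+1),\\
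\overline m(t,x,y)&\ge v(t,x,y-1)-v(t,x,y)\ge\tfrac12\inf g'+\tfrac12g'(y-C-1).
\end{align*}
For $y\in\mathcal Y$, the values of $\overline m$ thus lie in a compact subset of $(\inf g',\sup g')$. Choose $(m_-,m_+)$ to contain this subset, and apply \eqref{eq:limit}.
\end{proof}

\subsubsection{The relevant class of taxes}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Proposition \ref{prop:conc}, there is a continuous function $\delta>0$ such that, for all $(t,x,y)$, we have $-\partial_{yy}v(t,x,\cdot)\ge4\delta(y)$ almost everywhere on $[y-1,y+1]$. With Lemma \ref{lem:conv}, this proves $(i)$. Define
\[
\Kf_0(y):=\max\big(K_0,\sqrt{C_1/\delta(y)}\big),\qquad\Kf(y):=\max_{|y'-y|\le1}\Kf_0(y').
\]

$(ii)$ We prove the stronger inequality with $\Kf_0$ in place of $\Kf$. Assume first that $\zeta$ is bounded. Fix $h\in(0,1)$ and $n\ge1$, and let $\widetilde w$ be the convolution of $w^K$, in $y$ only, with a smooth probability density supported in $[-h,h]$. Denote the associated derivatives by $\widetilde p$ and $\widetilde q$. Since the coefficients do not depend on $y$, the function $\widetilde w$ inherits the inequalities $\Gc^\upsilon\widetilde w\le f$, the semiconvexity bound, and \eqref{eq:star}.

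By uniform convergence of $w^K$ to $v$, for large $K\ge\sup|\zeta|$ we have $\widetilde p\ge2\delta(y)$ on $\{|y|\le n\}$. Consider a point of this set where $|\zeta|>\Kf_0(y)$. Taking $z=\Kf_0(y)$ in \eqref{eq:star} gives $|\widetilde q|\le\Kf_0(y)\widetilde p$. As in \eqref{eq:incr}, passing from $[\zeta]_{\Kf_0(y)}$ to $\zeta$ therefore adds to the drift of $\widetilde w$ at most
\[
\big(|\zeta|-\Kf_0\big)\Big(\Kf_0\widetilde p-\frac{|\zeta|+\Kf_0}2\widetilde p\Big)=-\frac{\widetilde p}2\big(|\zeta|-\Kf_0\big)^2\le-\delta(y)\big(|\zeta|-\Kf_0\big)^2.
\]
Since $|\widetilde w-w^K|\le Ch$, It\^o's formula yields
\[
J(1,\zeta)+\E\Big[\int_0^T\mathbf 1_{\{|Y_t|\le n\}}\delta(Y_t)\big(|\zeta_t|-\Kf_0(Y_t)\big)_+^2\drm t\Big]\le w^K(0,x_0,\uv)+Ch+C\eta^2.
\]
Let $K\to\infty$, then $h\to0$, and then $n\to\infty$. For a general policy, apply the result to $[\zeta]_L$. As $L\to\infty$ the payoffs converge, and the promised utilities converge uniformly in probability. Fatou's lemma concludes.

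\medskip
$(iii)$ Fix $n>|\uv|$ and $\varsigma>0$. By Lemmas \ref{lem:bmo}--\ref{lem:conv}, there is an observable policy $\zeta$ satisfying \eqref{eq:bmo}, with $J(1,\zeta)\ge\VP(\uv)-\varsigma$. Let $\zeta'_t:=[\zeta_t]_{\Kf_0(Y_t)}$, which induces the same contact rate, and let $Y'$ be its promised utility. Define
\[
\tau:=\inf\{t:|Y_t|\ge n\text{ or }|Y_t-Y'_t|\ge1\}\wedge T.
\]
The inequality just proved and It\^o's isometry give $\E[|Y_\tau-Y'_\tau|^2]\le C_n\varsigma$, where $C_n:=1/\min_{[-n,n]}\delta$. With \eqref{eq:bmo} and Doob's inequality, we deduce that
\[
\P[\tau<T]\le C(1+\uv^2)n^{-2}+C_n\varsigma.
\]
Consider the observable policy equal to $\zeta'$ up to $\tau$ and to $0$ afterwards. It satisfies \eqref{eq:bound}, because $\Kf_0(Y)\le\Kf(Y')$ up to $\tau$. By \eqref{eq:crude}, its payoff is at least
\[
J(1,\zeta)-C\,\E\big[|Y_\tau-Y'_\tau|\big]-C\,\P[\tau<T].
\]
Letting $\varsigma\to0$, and then $n\to\infty$, proves $(iii)$.
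\end{proof}

\section{Extensions and remaining questions}

The form of $F$ and $e$ was used only to keep the state bounded, to recover $W$ from the observed path, and, through \eqref{eq:tail}, to pass from $\zeta$ to $Z$. The number of compartments played no role in the estimates. What matters in Proposition \ref{prop:conc} is that the two coupled problems share one epidemic trajectory. This is lost when they may choose different testing levels, in agreement with Proposition \ref{prop:ex}.

Our results have three limits. First, $\Kf$ is continuous, but we have not shown that it is bounded on $\R$. Second, we do not know whether the exponent $2$ in Theorem \ref{thm:cap} is optimal, and our constant is not meant to certify a given numerical choice of $Z_{\max}$. Third, without testing we exclude unbounded sensitivities at bounded levels of promised utility, but not rapid switching between finite ones. Whether the supremum is always attained in that case remains open.

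\end{document}
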